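# Infinite ceteris paribus clauses and the limit assumption: maximal-superset counterfactuals over universal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximal-superset semantics of Girard and Triplett, a counterfactual is evaluated at the antecedent-worlds which preserve a maximal part of a finite *ceteris paribus* clause. They ask what becomes of the logic when the clause is infinite. We determine its degree of unsolvability when the clause is one fixed, infinite, decidable set of propositional variables and the models are universal, so that every world is entertainable from every other. If the resulting orders are well-founded, the propositional logic is $\Pi^1_2$-complete and has no recursive axiomatisation. If closest worlds are required only for expressible antecedents, it is recursively enumerable but undecidable. Over finite models it is $\Pi^0_1$-complete. With no limit assumption, it is decidable exactly when the clause contains every variable. The lower bounds come from an interpretation of first-order logic which uses a single conditional operator.

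## 1 Introduction

This paper asks whether counterfactual reasoning can be axiomatised when infinitely many things are to be kept equal. Someone who says "had the train left on time I would have made the meeting, other things being equal" has no list of those other things. Nor can she mean that all of them stay as they are, since a punctual train changes much else. A natural reading is that there should be no *needless* change. We disregard a world if the antecedent can be made true by only some of the changes that it makes.

Girard and Triplett [5] formalise this reading as the *maximal-superset* semantics, adapting the preference logic of van Benthem, Girard and Roy [2]. Related ideas go back to Pollock [13] and Winslett [18]. The clauses of [5] are finite, and the new operators are reduced to those of Lewis [11]. In closing, Girard and Triplett argue that the intended clauses may be indefinite or infinite. They regard maximal supersets as the more promising of their relaxed semantics for that case, and leave its logic open.

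Existing results suggest that nothing drastic should happen. The refinements of finite clauses in [6] and by Delkos and Girlando [4] again reduce to Lewis' logics. Seligman and Girard [15] axiomatise infinite clauses under a flexible version of strict agreement. Aguilera-Ventura, Herzig, Liu and Lorini [1] measure similarity by Hamming distance on infinitely many variables, and obtain exactly Lewis' VC and VCU. These two logics are decidable, and the *limit assumption*, that closest worlds exist, adds no theorems to them [11].

We show that maximal supersets behave very differently. Over universal models, with a fixed infinite clause of variables, the limit assumption gives the propositional language the power of first-order logic. In its well-founded form it also lets the language say that a relation is well-founded. When every variable is kept equal, this assumption alone separates a decidable logic from a $\Pi^1_2$-complete one. Finite clauses do not escape either: over universal models, the laws which hold for *every* finite clause cannot be recursively axiomatised.

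The nearest negative results that we know concern richer languages or particular geometries. Kocurek, Walsh and Weiss [9, 10] study *quantified* conditional logic. Sheremet, Wolter and Zakharyaschev [16] study a logic of comparative distance which distinguishes minima from infima. It is decidable over metric spaces, but not recursively enumerable over the real line. One step of our proof, recovering a first-order structure from a product of sets, is a familiar device from algebraic and many-dimensional modal logic [7, 12]. The main new step is to make a single conditional force such a product to exist.

## 2 Counterfactuals

Let $\mathsf{Prop}$ be a countably infinite set of variables. A *universal model* is a triple $\mathfrak M=(W,\preceq,V)$ such that:

1. $W$ is a non-empty set of worlds;
2. for each $w\in W$, $\preceq_w$ is a total preorder on $W$ in which $w$ is strictly least;
3. $V(p)\subseteq W$ for each $p\in\mathsf{Prop}$.

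In the notation of [5], these are the conditional models with $W_w=W$ for all $w$. This is Lewis' condition of universality. All conditional models below are universal.

A *clause* is a set $\Gamma\subseteq\mathsf{Prop}$. The *profile* of a world is $\bar w=\{p\in\Gamma:w\in V(p)\}$. Writing $\triangle$ for symmetric difference, the maximal-superset preorder of [5] is

$$u\sqsubseteq_w v\quad\text{iff}\quad \bar w\triangle\bar u\subsetneq\bar w\triangle\bar v,\ \text{ or }\ \bar u=\bar v\text{ and }u\preceq_w v .$$

Thus similarity only breaks ties between worlds with the same profile.

**Definition 1 (Language).** Formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\rhd\varphi .$$

We read $\varphi\rhd\psi$ as the $[\varphi,\Gamma]\psi$ of [5], with the same $\Gamma$ throughout. The other Boolean connectives and $\bot$ are defined as usual. We put $\Box\varphi:=\neg\varphi\rhd\bot$ and $\Diamond\varphi:=\neg\Box\neg\varphi$.

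## 3 Infinite clauses and the limit assumption

When $\Gamma$ is infinite, $\sqsubseteq_w$ can have infinite descending chains even if $\preceq_w$ has none. We therefore use the standard truth condition for preorders, found in Burgess [3] and Veltman [17].

**Definition 2 (Semantics).** Variables and Boolean connectives are interpreted as usual. We have $w\models\varphi\rhd\psi$ iff for every $\varphi$-world $v$ there is a $\varphi$-world $u\sqsubseteq_w v$ such that every $\varphi$-world $z\sqsubseteq_w u$ satisfies $\psi$.

It follows that $\Box\varphi$ says that $\varphi$ holds at all worlds.

The limit assumption has several inequivalent forms [8], and we consider two.

**Definition 3.** Relative to $\Gamma$, a model is:

- *smooth* if, for all $w$ and $\varphi$, every $\varphi$-world lies $\sqsubseteq_w$-above a $\sqsubseteq_w$-minimal $\varphi$-world;
- *well-founded* if no $\sqsubseteq_w$ has an infinite strictly descending chain.

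Well-foundedness is the limit assumption of [5], applied to the updated orders. The finite, well-founded, smooth and arbitrary models form classes

$$\mathsf{Fin}\subseteq\mathsf{WF}\subseteq\mathsf{Sm}\subseteq\mathsf{All}.$$

On smooth models, Definition 2 says that all minimal $\varphi$-worlds satisfy $\psi$, which is the truth condition of [5]. We write $\Lambda^\Gamma_{\mathfrak C}$ for the set of formulas valid over a class $\mathfrak C$ with clause $\Gamma$.

## 4 Ceteris paribus as betweenness

Say that a set $z$ is *between* sets $x$ and $y$ if $x\cap y\subseteq z\subseteq x\cup y$. The following are immediate.

**Fact 1.**

1. $z$ is between $x$ and $y$ iff $x\triangle z\subseteq x\triangle y$.
2. If $a$ and $b$ are between $x$ and $y$, so is everything between $a$ and $b$.
3. For any fixed $o$, the map $x\mapsto x\triangle o$ preserves symmetric differences, and hence betweenness.
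4. If $u\sqsubseteq_w v$, then $\bar u$ is between $\bar w$ and $\bar v$. Conversely, if $\bar u$ is between them and $\bar u\ne\bar v$, then $u$ is strictly below $v$ in $\sqsubseteq_w$.

Let $C$ be a finite set of colours. A *space* is a family $S$ of subsets of some set $I$, called *points*, each with one colour. For $E\subseteq C$, an *$E$-point* is a point whose colour is in $E$. We write $[x,y]$ for the set of points between $x$ and $y$.

An $E$-point $u$ is *closest to $x$* if it is the only $E$-point in $[x,u]$. The space is *smooth* if, for all $E$, all points $x$ and all $E$-points $y$, the interval $[x,y]$ contains an $E$-point closest to $x$. It is *well-founded* if there are no points with $x\triangle y_0\supsetneq x\triangle y_1\supsetneq\cdots$. Well-founded spaces are smooth.

**Definition 4.** A *rule* is a triple $(c,d,E)$ with $c,d\in C$ and $E\subseteq C$. A space obeys it if there is an $E$-point between any point of colour $c$ and any point of colour $d$.

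A *system* consists of a finite set $C$, a set of rules, a set $O\subseteq C$ of *origin colours*, and a *top colour* $*\in C\setminus O$. A *solution* is a space which obeys the rules and contains an $O$-point and a point of colour $*$.

Rules only demand that points exist, so they may seem too weak to force much structure. Smoothness changes this. Take a point $e$ of colour $*$ and an $O$-point $o$ closest to it. By Fact 1.3 we may suppose that $o=\emptyset$. Inside $[o,e]$, every demand for an $O$-point must now be met by $o$ itself. A rule placing an $O$-point between red and blue points therefore makes every red point there disjoint from every blue one.

Add rules which put a purple point between red and blue points, and put both a red and a blue point between $O$-points and purple ones. If $a$ is a minimal red point and $b$ a minimal blue point in $[o,e]$, a purple point between them must be exactly $a\cup b$. We have forced a Cartesian product, and further colours can describe relations on it.

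## 5 Theorems

All proofs are in the appendix. Completeness refers to computable many-one reductions.

**Theorem 1.** Let $\Gamma\subseteq\mathsf{Prop}$ be infinite and decidable. Over universal models, the complexity of $\Lambda^\Gamma_{\mathfrak C}$ is as follows.

| Class $\mathfrak C$ | $\Gamma=\mathsf{Prop}$ | $\Gamma\neq\mathsf{Prop}$ |
|---|---|---|
| $\mathsf{All}$ | decidable | $\Sigma^0_1$-complete |
| $\mathsf{Sm}$ | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| $\mathsf{WF}$ | $\Pi^1_2$-complete | $\Pi^1_2$-complete |
| $\mathsf{Fin}$ | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

In particular, neither $\Lambda^\Gamma_{\mathsf{WF}}$ nor $\Lambda^\Gamma_{\mathsf{Fin}}$ is recursively axiomatisable.

The lower bounds rest on one translation. Consider first-order sentences in finite relational signatures with equality and a distinguished binary symbol $<$. Call a structure *well-founded* if it has no infinite sequence with $d_{n+1}<d_n$ for all $n$.

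**Theorem 2.** From each such sentence $\sigma$ one can compute a formula $\sigma^*$, independent of $\Gamma$, with the following properties over universal models.

1. Let $\Gamma$ be any clause. If $\sigma^*$ is satisfiable in a smooth model, then $\sigma$ has a model. If the conditional model is well-founded, then $\sigma$ has a well-founded model, which can be taken finite if there are only finitely many profiles.
2. Let $\Gamma$ be infinite. If $\sigma$ has a well-founded model, then $\sigma^*$ is satisfiable in a well-founded model. The latter can be taken finite if the former is.

There are two consequences for the ways of choosing a clause discussed in [5].

**Corollary 1 (Unspecified finite clauses).** The formulas valid for every finite $\Gamma\subseteq\mathsf{Prop}$, over universal models with well-founded similarity orders, do not form a recursively enumerable set.

**Corollary 2 (Von Wright's clauses).** Let each conditional $\varphi\rhd\psi$ use as its clause all the variables not written in $\varphi$ or $\psi$. Validity over universal models is then undecidable. It is $\Pi^1_2$-hard over those which are well-founded for every cofinite clause.

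Every similarity order $\preceq_w$ built for the lower bounds has at most three levels. Those bounds therefore remain true if well-foundedness of $\preceq_w$ is imposed throughout.

## 6 Concluding remarks

Over universal models, the completeness programme of [5] cannot be extended to infinite maximal-superset clauses while keeping the orders well-founded. Weakening well-foundedness to smoothness restores recursive enumerability, though not decidability. Among the cases of Theorem 1, decidability returns only when we give up closest worlds and also put every variable in the clause. A single free variable is enough for similarity to force the closest worlds that the reduction needs (Lemma 3).

We end with the limits of these results.

*Entertainability.* The proofs use universality, since a world demanded at one point must be entertainable from the others. We make no claim about the wider class in which $W_w$ varies freely, nor about the strict and counting semantics.

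*Explicit calculi.* The logics in the first two rows of the table are recursively enumerable, but we have not given natural axioms for them. Nor have we determined the exact complexity of the decidable case.

## A Appendix

### A.1 From rules to formulas

Fix a system. Take *marker* variables $m_c$ for $c\in C$, and one further marker $f$. Put

$$\kappa_c:=\bigwedge_{d\in C}\neg m_d\wedge(m_c\rhd\neg f),\qquad \kappa_E:=\bigvee_{c\in E}\kappa_c,\qquad \nu:=\neg f\wedge\bigvee_{d\in C}m_d .$$

The formula $\kappa_c$ will express having colour $c$. Let $\theta$ be the conjunction of:

- **(F1)** $\Diamond\kappa_O$, $\Diamond\kappa_*$, and $\Box\neg(\kappa_c\wedge\kappa_d)$ for $c\neq d$;
- **(F2)** $\Box\big(\kappa_c\to((\kappa_d\vee\kappa_E)\rhd\kappa_E)\big)$ for each rule $(c,d,E)$;
- **(F3)** for each $c\in C$,
$$\Box\Big(\kappa_c\to\big[(\neg\kappa_c\rhd(\nu\to m_c))\wedge\neg(\neg\kappa_c\rhd\neg\nu)\wedge\neg(\nu\rhd m_c)\big]\Big).$$

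**Lemma 1.** Let $\theta$ be true in $\mathfrak M$, with any clause. Then the profiles of the $\kappa_C$-worlds form a solution, where $\bar w$ has colour $c$ iff $w\models\kappa_c$. If $\mathfrak M$ is smooth, or well-founded, so is this solution.

*Proof.* We first show that colours are well defined. Suppose that $w\models\kappa_c$ and that some $\neg\kappa_c$-world has profile $\bar w$. The worlds with profile $\bar w$ form an initial segment of $\sqsubseteq_w$, and each of them is comparable with every world. Note also that $\nu$ implies $\neg\kappa_c$.

The first conjunct of (F3) therefore gives a $\neg\kappa_c$-world $u$ in this segment such that all $\nu$-worlds $z\sqsubseteq_w u$ satisfy $m_c$. There are two cases.

- If there is no such $z$, then $w\models\neg\kappa_c\rhd\neg\nu$. Given a $\neg\kappa_c$-world $v$, use the lower of $u$ and $v$.
- If there is such a $z$, then $w\models\nu\rhd m_c$. Given a $\nu$-world $v$, use the lower of $z$ and $v$.

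Both contradict (F3). So all worlds with profile $\bar w$ satisfy $\kappa_c$. By (F1), colours are well defined and the required colours occur.

For a rule $(c,d,E)$, let $w\models\kappa_c$ and $v\models\kappa_d$. By (F2) some $u\sqsubseteq_w v$ satisfies $\kappa_E$, and $\bar u\in[\bar w,\bar v]$. Finally, by Fact 1.4, a $\sqsubseteq_w$-minimal $\kappa_E$-world gives an $E$-point closest to $\bar w$, and a strictly descending chain of differences gives a strictly descending chain of worlds. $\square$

**Lemma 2.** Let $\Gamma$ be infinite. If the system has a well-founded solution $S$ over a countable set $I$, then $\theta$ is true in a well-founded model in which distinct worlds have distinct profiles. The model is finite if $S$ is.

*Proof.* For each $x\in S$, of colour $c$ say, take the worlds

$$(x,\emptyset),\qquad (x,\{m_c\}),\qquad (x,\{m_d,f\})\quad\text{for all }d\in C .$$

The markers true at $(x,M)$ are those in $M$. Assume that $I$ contains no marker. To each element of $I$, and to each marker, assign its own non-marker variable from $\Gamma$. Make that variable true at $(x,M)$ iff the element belongs to $x\cup M$. All other variables are false. Let $\preceq_w$ put $w$ first and tie all other worlds.

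Profiles are distinct. Whichever markers belong to $\Gamma$, we have

$$(y,N)\sqsubseteq_{(x,M)}(z,K)\quad\text{iff}\quad y\in[x,z]\ \text{ and }\ M\triangle N\subseteq M\triangle K .$$

These orders are well-founded, since $S$ is and there are finitely many markers.

Evaluate at $(x,\emptyset)$. If $x$ has colour $c$, the least $m_c$-world is $(x,\{m_c\})$. Otherwise $(x,\{m_c,f\})$ is a minimal $m_c$-world. Hence $\kappa_c$ holds exactly at the worlds $(x,\emptyset)$ with $x$ of colour $c$. This gives (F1).

For (F2), let $x$ have colour $c$ and let $y$ have colour $d\notin E$. The rule supplies an $E$-point in $[x,y]$, so $(y,\emptyset)$ is not a minimal $(\kappa_d\vee\kappa_E)$-world.

For (F3), let $x$ have colour $c$. A $\nu$-world which falsifies $m_c$ has the form $(y,\{m_d\})$, where $y$ has colour $d\ne c$. It is not a minimal $\neg\kappa_c$-world, because $(y,\emptyset)$ is closer. This gives the first conjunct. The world $(x,\{m_c\})$ is a minimal $\neg\kappa_c$-world and satisfies $\nu$, which gives the second. At least two colours occur, so some $(y,\{m_d\})$ with $d\ne c$ exists. A minimal $\nu$-world below it falsifies $m_c$, which gives the third. $\square$

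Now suppose that $q\notin\Gamma$, and choose the markers different from $q$. Let $\tau$ be the conjunction, over $E\subseteq C$ and $l\in\{q,\neg q\}$, of

$$\Box\big(l\to(\kappa_E\rhd l)\big)\quad\text{and}\quad\Box\big((l\wedge\neg\kappa_E)\to((\neg l\vee\kappa_E)\rhd\neg l)\big).$$

**Lemma 3.** If $\theta\wedge\tau$ is true in any model, the solution of Lemma 1 is smooth. Under the hypotheses of Lemma 2, $\theta\wedge\tau$ is true in a well-founded model.

*Proof.* Let $w\models\kappa_C$ and $v\models\kappa_E$. We seek an $E$-point in $[\bar w,\bar v]$ closest to $\bar w$. If $w\models\kappa_E$, take $\bar w$. Otherwise let $l$ be the $q$-literal true at $w$. There is a $\kappa_E$-world $u\sqsubseteq_w v$ such that all $\kappa_E$-worlds $z\sqsubseteq_w u$ satisfy $l$.

Suppose that a $\kappa_E$-world $v'$ has $\bar w\triangle\bar v'\subsetneq\bar w\triangle\bar u$. The second part of $\tau$ gives a $\neg l$-world $w'\sqsubseteq_w v'$. The first part, applied at $w'$, gives a $(\kappa_E\wedge\neg l)$-world $z\sqsubseteq_{w'}v'$. By Fact 1, $\bar z$ is between $\bar w$ and $\bar v'$, so $z\sqsubseteq_w u$. This contradicts the choice of $u$. Hence $\bar u$ is closest to $\bar w$.

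For the second assertion, replace each world $w$ of Lemma 2 by twins $(w,0)$ and $(w,1)$, differing only in that $q$ holds at the second. The similarity order at $(w,\varepsilon)$ puts that world first, then the other worlds with index $\varepsilon$, then the rest. This model is well-founded.

By induction, a $q$-free formula $\varphi$ holds at either twin iff it held at the original world. Indeed, the minimal $\varphi$-worlds from $(w,\varepsilon)$ are the $(u,\varepsilon)$ with $u$ minimal from $w$. This gives $\theta$ and the first part of $\tau$. At an $(l\wedge\neg\kappa_E)$-world, the least $(\neg l\vee\kappa_E)$-world is its twin. This gives the second part. $\square$

### A.2 From first-order sentences to rules

Fix $\sigma$, and let $\rho\geq2$ be the greatest arity in its signature. We may assume that $\sigma$ uses only $\neg,\vee,\exists$. Using equality, we may also assume that no atom repeats a variable. Choose $k\ge3\rho$ such that its variables are among $x_1,\dots,x_k$.

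The finite set $L$ of *labels* consists of:

- the subformulas of $\sigma$;
- all atoms in distinct variables from $x_1,\dots,x_k$, including equalities;
- the formulas $\exists x_j(x_i=x_j)$ for $i\neq j$;
- two new symbols $P_1,P_2$.

The *support* of a formula is the set of indices of its free variables. The support of $P_j$ is $\{0,j\}$.

An *ordinary colour* is a tuple $(\pi_0,\dots,\pi_k,\lambda)$, with $\pi_0\in\{0,1,2\}$, $\pi_1,\dots,\pi_k\in\{0,1\}$ and $\lambda\subseteq L$, which meets the following conditions.

- **(C1)** $\lambda$ respects $\neg$ and $\vee$. If $\psi\in\lambda$ and $\exists x_i\psi\in L$, then $\exists x_i\psi\in\lambda$.
- **(C2)** $\lambda$ contains $\sigma$ and every $\exists x_j(x_i=x_j)$.
- **(C3)** If $\lambda$ contains $x_i=x_j$, then it contains $x_j=x_i$. Moreover, for each atom $\alpha\in L$ without $x_j$, it then contains $\alpha$ iff it contains the result of replacing $x_i$ by $x_j$ in $\alpha$.
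- **(C4)** If $\pi_0=0$, then $P_1\in\lambda$. If $\lambda$ contains $x_1=x_2$, then $P_1\in\lambda$ iff $P_2\in\lambda$.

The colours are the ordinary colours and $*$. The origin colours are the ordinary colours with all $\pi_i=0$. For an ordinary point $x$, we write $\pi_i(x)$ and $\lambda(x)$ for the components of its colour.

The system $\mathcal R_\sigma$ makes the following demands, for all ordinary points $x,y$ and all points $e$ of colour $*$. Each demand is a finite set of rules, and $z$ is always required to be ordinary.

- **(R1)** For each $J\subseteq\{0,\dots,k\}$, some $z\in[x,y]$ has $\pi_i(z)=\pi_i(x)$ for $i\in J$ and $\pi_i(z)=\pi_i(y)$ for $i\notin J$.
- **(R2)** If $\lambda(x)$ and $\lambda(y)$ disagree on a label $\ell$, some $z\in[x,y]$ has $\pi_i(z)\neq\pi_i(x)$ for some $i$ in the support of $\ell$.
- **(R3)** If $\exists x_i\psi\in\lambda(x)$ and $\pi_i(x)=0$, some $z\in[x,e]$ has $\psi\in\lambda(z)$ and $\pi_j(z)=\pi_j(x)$ for all $j\neq i$.
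- **(R4)** If $\lambda(x)$ contains $P_1$ and $x_2<x_1$, some $z\in[x,e]$ has $P_2\in\lambda(z)$, $\pi_0(z)\neq\pi_0(x)$, and $\pi_j(z)=\pi_j(x)$ for all $j\geq1$.

**Lemma 4.** If $\sigma$ has a countable well-founded model, then $\mathcal R_\sigma$ has a well-founded solution over a countable set. The solution is finite if the model is.

*Proof.* Let $D$ be the domain. Let $T_0$ be the tree of finite sequences $(d_1,\dots,d_n)$ with $d_{m+1}<d_m$ for all $m<n$, rooted at the empty sequence. It has no infinite branch, and it is finite if $D$ is. For $1\le i\le k$, let $T_i$ be a copy of $D$, made into a tree by choosing a root and making all other elements its children. Take these trees disjoint, and let $I$ be the set of all their nodes.

Each $t=(t_0,\dots,t_k)\in\prod_iT_i$ determines an ordinary point: the set of non-root nodes on the paths from the roots to the $t_i$. Its $\pi_i$ is $0$, $1$ or $2$ according as the depth of $t_i$ is zero, odd, or positive and even. Its labels are the formulas true under $x_i\mapsto t_i$, together with each $P_j$ such that appending $t_j$ to $t_0$ gives a node of $T_0$. Conditions (C1)–(C4) hold. Add $I$ itself as the only point of colour $*$.

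For (R1), combine the coordinates of the two tuples. For (R2), the tuples differ at some $i$ in the support of $\ell$. Move the $i$th coordinate of the first one edge towards that of the second. For (R3), move coordinate $i$ from the root to a witness, which may be the root itself. For (R4), append $t_1$ to $t_0$.

Ordinary points differ from one another by finite sets, so there is no infinite descent of differences from an ordinary point. An infinite descent of differences from $I$ would be a strictly increasing sequence of ordinary points. This would give an infinite branch of $T_0$. $\square$

**Lemma 5.** If $\mathcal R_\sigma$ has a smooth solution $S$, then $\sigma$ has a model which is finite if $S$ is finite, and well-founded if $S$ is well-founded.

*Proof.* Choose a point $e$ of colour $*$ and an $O$-point $o$ closest to $e$. By Fact 1.3, assume that $o=\emptyset$. Let $Q$ be the set of ordinary points contained in $e$. Then $o$ is the only $O$-point in $Q$.

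Rules (R1) and (R2), applied to points of $Q$, give points of $Q$. Rules (R3) and (R4), applied to $x\in Q$ and $e$, give points of $Q$ which contain $x$.

*Step 1: axes.* If $x,y\in Q$ and no $i$ has both $\pi_i(x)\ne0$ and $\pi_i(y)\neq0$, then

$$x\cap y=\emptyset. \tag{1}$$

Indeed, (R1) gives an $O$-point in $[x,y]$, and this must be $o$.

Let $A_i$ be the set of $a\in Q$ with $\pi_j(a)=0$ for all $j\neq i$. An *$i$-successor* of $a\in A_i$ is an inclusion-minimal member of

$$\{b\in A_i:\ a\subseteq b,\ \pi_i(b)\neq\pi_i(a)\}.$$

It strictly contains $a$. If $a\in A_i$ and $a\subseteq z\in Q$, then (R1) gives

$$b\in A_i\quad\text{with}\quad a\subseteq b\subseteq z\quad\text{and}\quad\pi_i(b)=\pi_i(z). \tag{2}$$

Applying smoothness to $[a,b]$, we conclude that

$$\text{if }\pi_i(z)\neq\pi_i(a),\text{ then }z\text{ contains an }i\text{-successor of }a. \tag{3}$$

Let $X_i$ be the set of points reachable from $o$ by finitely many $i$-successor steps, including $o$.

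*Step 2: the product.* We claim that for every $\mathbf a=(a_0,\dots,a_k)\in\prod_iX_i$, the union $\bigcup\mathbf a$ belongs to $Q$, and $\pi_i(\bigcup\mathbf a)=\pi_i(a_i)$ for all $i$.

Use induction on the total number of steps needed to reach the $a_i$. The claim is clear if at most one entry differs from $o$. Otherwise choose $i\neq j$ with $a_i,a_j\neq o$, and let $a_i^-,a_j^-$ be their predecessors on shortest chains from $o$. Let $x$ be the union with $a_i^-$ in place of $a_i$, and $y$ the union with $a_j^-$ in place of $a_j$.

By induction and (R1), some $z\in[x,y]$ has $\pi_h(z)=\pi_h(a_h)$ for all $h$. This $z$ is contained in $\bigcup\mathbf a$. It contains $a_i^-$, $a_j^-$ and every $a_h$ with $h\neq i,j$.

By (2), there is $b\in A_i$ with $a_i^-\subseteq b\subseteq z$ and $\pi_i(b)=\pi_i(a_i)$. By (1), $b$ is disjoint from every $a_h$ with $h\neq i$, so $b\subseteq a_i$. Minimality of the successor $a_i$ gives $b=a_i$. Thus $a_i\subseteq z$, and likewise $a_j\subseteq z$. So $z=\bigcup\mathbf a$, proving the claim.

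We write $\lambda(\mathbf a)$ for $\lambda(\bigcup\mathbf a)$.

*Step 3: labels.* Suppose that $\bigcup\mathbf a\subseteq z\in Q$, and that $z$ contains no $i$-successor of $a_i$ for any $i$ in the support of $\ell$. Then

$$\ell\in\lambda(z)\quad\text{iff}\quad\ell\in\lambda(\mathbf a). \tag{4}$$

Otherwise (R2) would give a point between $\bigcup\mathbf a$ and $z$ whose $\pi_i$ differs from $\pi_i(a_i)$ for such an $i$. By (3), it would contain an $i$-successor of $a_i$.

It follows that *whether $\ell\in\lambda(\mathbf a)$ depends only on the entries in the support of $\ell$.* To see this, take $j$ outside the support, replace $a_j$ by a $j$-successor, and let $z$ be the new union. For $i\ne j$, any member of $A_i$ inside $z$ lies inside $a_i$, by (1). So (4) applies. Any two members of $X_j$ are connected by such steps and their reverses.

*Step 4: witnesses.* Let $j\geq1$. A point of $X_j\setminus\{o\}$ has $\pi_j=1$, so it has no $j$-successor. If $z\in Q$ has $\pi_j(z)=0$, then by (1) it contains no $j$-successor of $o$. Therefore, for $a\in X_j$ and $z\in Q$,

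$$\text{if }j\ge1\text{ and }\pi_j(z)=\pi_j(a),\text{ then }z\text{ contains no }j\text{-successor of }a. \tag{5}$$

Suppose that $\exists x_i\psi\in\lambda(\mathbf a)$. By Step 3 we may take $a_i=o$. Apply (R3) to obtain $z\supseteq\bigcup\mathbf a$. Replace $a_i$ by an $i$-successor of $o$ contained in $z$ if there is one, and otherwise leave it unchanged. By (4) and (5), the resulting tuple has the label $\psi$.

Conversely, suppose that a tuple differing from $\mathbf a$ at most at $i$ has the label $\psi$. Then $\exists x_i\psi\in\lambda(\mathbf a)$, by (C1) and Step 3.

*Step 5: the structure.* Form the disjoint union of $X_1,\dots,X_k$, and call these sets its *sorts*. For $a\in X_i$ and $b\in X_j$ with $i\neq j$, write $a\sim b$ if tuples with these entries have the label $x_i=x_j$. By (C3), $\sim$ is symmetric, and it is transitive on elements of three distinct sorts. By (C2) and Step 4, every element has a $\sim$-neighbour in every other sort.

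Write $a\approx b$ if $a$ and $b$ have a common $\sim$-neighbour. By transitivity, they then have one in every sort other than their own. The relation $\approx$ is reflexive and symmetric, and it agrees with $\sim$ between distinct sorts.

It is also transitive. Given $a\approx b\approx a'$, choose respective common neighbours $c,c'$ in two distinct sorts containing none of $a,b,a'$. Then $c\sim c'$, and so $a\sim c'\sim a'$.

Let the domain of $\mathfrak A$ be the set of $\approx$-classes. Each class meets every sort. To evaluate a relation symbol on a tuple of classes, choose representatives of distinct sorts and read the corresponding atomic label. By (C3), replacing one representative by an equivalent element of an unused sort does not change the answer. Since $k\geq3\rho$, any two choices can be changed in this way into a third whose sorts are disjoint from both. So the relations are well defined.

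Induction, using (C1) and Step 4, now shows that a formula $\psi\in L$ belongs to $\lambda(\mathbf a)$ iff it holds in $\mathfrak A$ at the classes of $a_1,\dots,a_k$. Hence $\mathfrak A\models\sigma$. If $S$ is finite, so is $\mathfrak A$.

*Step 6: well-foundedness.* Let $S$ be well-founded. Then $Q$ has no infinite strictly increasing sequence, since the differences from $e$ would strictly decrease.

Suppose that $\mathfrak A$ has elements with $d_{n+1}<d_n$ for all $n$. We construct $t_0\subsetneq t_1\subsetneq\cdots$ in $X_0$, and representatives $b_n\in X_1$ of $d_n$, such that tuples beginning with $t_n,b_n$ have the label $P_1$. By (C4), we can start with $t_0=o$.

Given $t_n$ and $b_n$, choose a representative $b\in X_2$ of $d_{n+1}$. Apply (R4) to the union of $(t_n,b_n,b,o,\dots,o)$, obtaining $z$. By (3), $z$ contains a $0$-successor of $t_n$. Keep taking $0$-successors inside $z$. The process stops at some $t_{n+1}\supsetneq t_n$.

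By (4) and (5), tuples with entries $t_{n+1}$ and $b$ in positions $0$ and $2$ have the label $P_2$. Take any representative $b_{n+1}\in X_1$ of $d_{n+1}$. Then (C4) gives the label $P_1$ for $t_{n+1},b_{n+1}$. The resulting sequence $(t_n)$ is infinite and strictly increasing in $Q$, a contradiction. $\square$

### A.3 Keeping everything equal without the limit assumption

In this subsection $\Gamma=\mathsf{Prop}$, and $[w,v]$ is the set of worlds whose profiles are between $\bar w$ and $\bar v$. By simultaneous induction, worlds with the same profile satisfy the same formulas, and

$$\begin{gathered}w\models\varphi\rhd\psi\ \text{ iff for every }\varphi\text{-world }v\text{ there is a }\varphi\text{-world }u\in[w,v]\\ \text{such that all }\varphi\text{-worlds in }[w,u]\text{ satisfy }\psi.\end{gathered}\tag{6}$$

For the forward direction, a world in $[w,u]$ either is strictly below $u$ or shares its profile. For the converse, replace $u$ by $v$ when their profiles coincide.

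Fix a formula $\eta$ with set of subformulas $\Sigma$. A *type* is a set $s\subseteq\Sigma$ which respects $\neg$ and $\vee$ and is centred: if $\varphi\rhd\psi\in\Sigma$ and $\varphi\in s$, then $\varphi\rhd\psi\in s$ iff $\psi\in s$. Each world realises a type.

A type is *between* $s$ and $t$ if it agrees with them on each variable of $\Sigma$ on which they agree. A *region* is a set of types.

A family $\mathcal F$ of regions is *closed at $s$* if the following holds. Whenever $s,t\in U\in\mathcal F$, $\varphi\rhd\psi\in s$ and $\varphi\in t$, there are $U'\in\mathcal F$ and a type $t'$ between $s$ and $t$ such that:

- $s,t'\in U'\subseteq U$ and $\varphi\in t'$;
- every type in $U'$ which contains $\varphi$ contains $\psi$.

A *certificate* has two parts. The first is a family $\mathcal F$, closed at every type, with a greatest region $U_0$ in which some type contains $\eta$. Call $d=(s,\varphi\rhd\psi)$ a *demand* if $s\in U_0$, $\varphi\rhd\psi\in\Sigma\setminus s$ and $\varphi\notin s$. The second part assigns to each demand a family $\mathcal G_d\subseteq\mathcal F$ such that:

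- **(G1)** $\mathcal G_d$ is closed at $s$;
- **(G2)** some region in $\mathcal G_d$ contains $s$ and a type containing $\varphi$;
- **(G3)** if $\varphi\in t\in U\in\mathcal G_d$, then some type in $U$ between $s$ and $t$ contains $\varphi$ but not $\psi$.

**Lemma 6.** With $\Gamma=\mathsf{Prop}$, the formula $\eta$ is satisfiable in $\mathsf{All}$ iff it has a certificate.

*Proof.* $\Rightarrow$: Let $\mathcal F$ consist of the sets of types realised in $W$ and in its intervals. It is closed at every type, by (6) and Fact 1.2.

Given a demand $d=(s,\varphi\rhd\psi)$, choose $w$ of type $s$ and a $\varphi$-world $v$ witnessing failure of (6). Let $\mathcal G_d$ consist of the sets of types realised in $[w,u]$, for $u\in[w,v]$. Condition (G1) follows from (6) at $w$. Conditions (G2) and (G3) follow from the choice of $v$.

$\Leftarrow$: We create worlds $0,1,2,\dots$, giving each $n$ a type $s_n$ and a region $U_n\in\mathcal F$. World $0$ has region $U_0$ and a type in $U_0$ containing $\eta$. Each $n>0$ has an *anchor* $\alpha(n)<n$. It either is *free*, or has two distinct *parents* $\alpha(n),\beta(n)<n$. World $0$ also counts as free.

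*Blocks.* Let $B_0$ be the set of all worlds. For $n>0$, let $B_n$ be the least set which contains $\alpha(n)$ and $n$, and contains a world whenever it contains both its parents. The only member of $B_n$ earlier than $n$ is $\alpha(n)$. A world later than $n$ lies in $B_n$ iff it has two parents and both lie there. We claim that

$$\text{if }l<m\text{ and }|B_l\cap B_m|\geq2,\text{ then }m\in B_l. \tag{7}$$

This is clear for $l=0$. Otherwise let $x$ be the earliest common member other than $\alpha(m)$. If $x>m$, both its parents are earlier common members, and one of them is not $\alpha(m)$. So $x=m$.

*The construction.* We perform the following tasks, scheduling them so that each task which arises is eventually performed.

- **(a)** For a world $w$ and a demand $d=(s_w,\varphi\rhd\psi)$, add a free world with anchor $w$. Its region, and its type containing $\varphi$, are supplied by (G2).
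- **(b)** For distinct $w,v$ with $\varphi\rhd\psi\in s_w$ and $\varphi\in s_v$, add a world with anchor $w$ and second parent $v$. Its type must contain $\varphi$, and every type in its region which contains $\varphi$ must contain $\psi$.
- **(c)** For $l$ created by (a) from $w$ and $(s_w,\varphi\rhd\psi)$, and for $v\in B_l$ with $\varphi\in s_v$, add a world with anchor $w$ and second parent $v$. Its type must contain $\varphi$ but not $\psi$. Here $v\ne w$, since $\varphi\notin s_w$.

We maintain three invariants.

- **(I1)** If $x\in B_n$, then $s_x\in U_n$.
- **(I2)** If $l<m$ and $m\in B_l$, then $U_m\subseteq U_l$.
- **(I3)** If $l$ was created by (a) from $w$ and $d$, then $U_m\in\mathcal G_d$ for every $m\in B_l$ with $m\geq l$ and $\alpha(m)=w$.

Task (a) preserves them, because a new free world lies in no earlier block except $B_0$.

For (b) and (c), let $B_m$ be the latest existing block containing $w$ and $v$. By (I1), $s_w,s_v\in U_m$. By (7) and (I2), $U_m\subseteq U_l$ for every existing block $B_l$ containing both worlds. By (7), at most one of these blocks belongs to a world created by (a).

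Suppose that there is such a world $l$ and that its anchor is $w$, as always happens in (c). Let $d$ be its demand. Then $m\in B_l$, and $w<l\leq m$ gives $\alpha(m)=w$. So $U_m\in\mathcal G_d$ by (I3).

For (b), apply closure at $s_w$ to $U_m$ and $s_v$ to obtain the new type and region. Use $\mathcal G_d$ in the situation just described, and $\mathcal F$ otherwise. For (c), obtain the type from (G3) and keep the region $U_m$.

In both cases the new world enters exactly those old blocks which contain $w$ and $v$. Its region is contained in $U_m$, contains $s_w$ and the new type, and belongs to $\mathcal G_d$ when required. So the invariants are preserved.

*The valuation.* Call $h:W\to\{0,1\}$ *admissible* if each world with parents takes the value of at least one parent. An admissible function on an initial segment of the worlds extends to all of $W$.

Any two worlds $x<y$ are separated by an admissible function. We use induction on $y$. If $y$ is free, its value can be chosen freely. Otherwise it has a parent $y'\neq x$. Separate $x$ from $y'$, restrict to the worlds before $y$, put $h(y)=h(y')$, and extend.

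Next, if $n>0$ and $x\notin B_n$, there is an admissible $h$ with

$$h(\alpha(n))=h(n)\neq h(x).$$

For $x<n$, separate $x$ from $\alpha(n)$ on the worlds before $n$, and put $h(n)=h(\alpha(n))$. For $x>n$, use induction on $x$. If $x$ is free, take $h$ constant before $x$ and change its value at $x$. Otherwise $x$ has a parent outside $B_n$. Use the function for that parent on the worlds before $x$, and let $x$ copy the parent's value.

Make each variable $p\in\Sigma$ true at $n$ iff $p\in s_n$. This is admissible, since the type of a world is between those of its parents. Use the remaining variables to name a countable family of admissible functions which includes the witnesses just found. Let $\preceq_w$ put $w$ first and tie all other worlds.

Distinct worlds now have distinct profiles. Each world with parents lies between them, and

$$[\alpha(n),n]\subseteq B_n\qquad(n>0). \tag{8}$$

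*Truth.* We show by induction that each member of $\Sigma$ is true at $w$ iff it belongs to $s_w$. Only $\varphi\rhd\psi$ needs attention. If $\varphi\in s_w$, the claim follows because types are centred and $w$ is strictly least in $\sqsubseteq_w$. So suppose that $\varphi\notin s_w$.

If $\varphi\rhd\psi\in s_w$ and $v\models\varphi$, task (b) gives a $\varphi$-world $u\in[w,v]$. By (8) and (I1), all $\varphi$-worlds in $[w,u]$ satisfy $\psi$. So (6) holds.

If $\varphi\rhd\psi\notin s_w$, task (a) gives a $\varphi$-world $l$ with $[w,l]\subseteq B_l$. For every $\varphi$-world $v\in[w,l]$, task (c) puts a $(\varphi\wedge\neg\psi)$-world in $[w,v]$. So (6) fails.

In particular, $\eta$ is true at world $0$. $\square$

### A.4 Proofs of the theorems

*Proof of Theorem 2.* Let $\sigma^*$ be the formula $\theta$ for the system $\mathcal R_\sigma$. Part 1 follows from Lemmas 1 and 5. For part 2, pass to a countable elementary substructure, which is still well-founded, and apply Lemmas 4 and 2. $\square$

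*Proof of Theorem 1.* A formula has only finitely many candidate certificates, and each can be checked effectively. So Lemma 6 gives the decidable entry.

*Lower bounds.* By the theorems of Church, Turing and Trakhtenbrot, first-order satisfiability is $\Pi^0_1$-complete and finite satisfiability is $\Sigma^0_1$-complete. These problems need not mention $<$, which can then be interpreted as empty. Theorem 2 therefore gives the lower bounds for $\mathsf{Sm}$ and $\mathsf{Fin}$.

If $\Gamma\neq\mathsf{Prop}$, Lemmas 3–5 show that a sentence $\sigma$ without $<$ is satisfiable iff $\sigma^*\wedge\tau$ is satisfiable in $\mathsf{All}$. This gives the lower bound in the first row.

For $\mathsf{WF}$, we need the standard fact that having a well-founded model is $\Sigma^1_2$-hard. We recall the argument. By the tree normal form for analytical sets [14], every $\Sigma^1_2$ set can be written as

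$$\{n:\text{ for some }Y\subseteq\mathbb N,\ T(n,Y)\text{ has no infinite branch}\},$$

where $T(n,Y)$ is a tree of coded finite sequences, uniformly recursive in $n$ and $Y$.

Let $\sigma_n$ have a predicate for $Y$ and contain the finitely many axioms for the non-negative part of a discretely ordered ring. Let it also define the separate symbol $<$ to hold in exactly these cases:

- $2a<2b$ when $a$ is smaller than $b$ in the ring order;
- $2a+1<2b+1$ when $a,b\in T(n,Y)$ and $a$ properly extends $b$.

Replace function symbols and constants by their graphs. In a well-founded model, the first case excludes nonstandard numbers, and the second excludes infinite branches. Conversely, a suitable $Y$ gives a well-founded model on $\mathbb N$. So $\sigma_n$ has a well-founded model iff $n$ belongs to the given set. Theorem 2 now applies.

*Upper bounds.* Given $\varphi$, represent a model as a two-sorted first-order structure of worlds and *coordinates*, the latter standing for the members of $\Gamma$. The structure has a relation saying that a coordinate is true at a world, a ternary similarity relation, and a unary predicate for each variable of $\varphi$.

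Finitely many axioms state the conditions on similarity, and say that each variable of $\varphi$ belonging to $\Gamma$ has the extension of some coordinate. They can be computed because $\Gamma$ is decidable. The orders $\sqsubseteq_w$ and the truth of $\varphi$ are first-order definable.

Every countable structure satisfying these axioms yields a model with the same orders. Let the infinitely many variables of $\Gamma$ not in $\varphi$ name all the coordinates, with repetitions if needed. Make the variables in neither $\Gamma$ nor $\varphi$ false everywhere. The Löwenheim–Skolem and completeness theorems now show that $\Lambda^\Gamma_{\mathsf{All}}$ is $\Sigma^0_1$.

For $\mathsf{Sm}$, add the recursive scheme asserting smoothness for every formula built from the variables of $\varphi$ and universally quantified coordinate parameters. The same argument applies.

Well-foundedness passes to elementary substructures. So $\varphi$ is satisfiable in $\mathsf{WF}$ iff there is a countable structure satisfying the first-order conditions in which no $\sqsubseteq_w$ has an infinite descending chain. This condition is $\Sigma^1_2$.

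A finite model gives a finite structure once coordinates with the same extension are identified. So satisfiability in $\mathsf{Fin}$ is $\Sigma^0_1$. $\square$

*Proof of Corollary 1.* With a finite clause there are finitely many profiles, and well-foundedness of $\preceq_w$ implies that of $\sqsubseteq_w$. Conversely, in a finite model any clause has a finite subset with the same family of extensions, and hence the same orders. By Theorem 2, a sentence $\sigma$ without $<$ has no finite model iff $\neg\sigma^*$ is valid for every finite clause. Apply Trakhtenbrot's theorem. $\square$

*Proof of Corollary 2.* In $\sigma^*\wedge\tau$, or in $\sigma^*$, conjoin to every consequent a tautology containing all the variables of the formula. Every conditional then has the same cofinite clause, which omits those variables.

Well-foundedness does not depend on which cofinite clause is used. An infinite sequence of worlds has an infinite subsequence constant on the finitely many variables where two such clauses differ, and on that subsequence their orders agree. The reductions for $\mathsf{All}$ and $\mathsf{WF}$ in the proof of Theorem 1 therefore apply. $\square$

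## References

[1] C. Aguilera-Ventura, A. Herzig, X. Liu and E. Lorini. Counterfactual reasoning via grounded distance. *Proceedings of KR*, 2023.

[2] J. van Benthem, P. Girard and O. Roy. Everything else being equal: a modal logic for ceteris paribus preferences. *Journal of Philosophical Logic* 38, 2009.

[3] J. P. Burgess. Quick completeness proofs for some logics of conditionals. *Notre Dame Journal of Formal Logic* 22, 1981.

[4] A. Delkos and M. Girlando. A significance-based account of ceteris paribus counterfactuals. arXiv:2312.15209.

[5] P. Girard and M. A. Triplett. Ceteris paribus logic in counterfactual reasoning. *Proceedings of TARK 2015*. arXiv:1606.07522.

[6] P. Girard and M. A. Triplett. Prioritised ceteris paribus logic for counterfactual reasoning. *Synthese* 195, 2018.

[7] J. S. Johnson. Nonfinitizability of classes of representable polyadic algebras. *Journal of Symbolic Logic* 34, 1969.

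[8] S. Kaufmann. The Limit Assumption. *Semantics and Pragmatics* 10, article 18, 2017.

[9] A. W. Kocurek, J. Walsh and Y. Weiss. Incompleteness in quantified conditional logic. arXiv:2602.04073.

[10] A. W. Kocurek, J. Walsh and Y. Weiss. Stalnaker's logical problem of conditionals is unsolvable. arXiv:2608.07387.

[11] D. Lewis. *Counterfactuals*. Blackwell, 1973.

[12] R. Maddux. The equational theory of CA₃ is undecidable. *Journal of Symbolic Logic* 45, 1980.

[13] J. L. Pollock. *Subjunctive Reasoning*. Reidel, 1976.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[15] J. Seligman and P. Girard. Flexibility in ceteris paribus reasoning. *Australasian Journal of Logic* 10, 2011.

[16] M. Sheremet, F. Wolter and M. Zakharyaschev. A modal logic framework for reasoning about comparative distances and topology. *Annals of Pure and Applied Logic* 161, 2010.

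[17] F. Veltman. *Logics for Conditionals*. PhD thesis, University of Amsterdam, 1985.

[18] M. Winslett. Reasoning about action using a possible models approach. *Proceedings of AAAI*, 1988.
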